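# When cross-validation interpolates: sharp thresholds for bandwidth selection in circular regression with many irrelevant factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In product-kernel regression, cross-validation is known to smooth away any fixed number of irrelevant factors. We show that the fitted values nevertheless break down, at a sharp and low threshold, when the number $p$ of such factors grows. We consider a smooth, nondegenerate circular regression with $k$ periodic continuous covariates, homoscedastic errors, and at most $n^{k/(k+4)-\delta}$ independent, balanced irrelevant factors. The kernels are Gaussian and Aitchison–Aitken. The search keeps the continuous bandwidth and the variance inflation within a factor $n^{o(1)}$ of their optimal orders.

For binary factors and the standard range of categorical bandwidths, there is an explicit threshold $p^*\asymp n^{k/(2k+8)}\log n$. Cross-validation loses the optimal rate at the design points beyond $p^*/2$. Beyond $p^*$ it asymptotically interpolates the data, although its predictions at new points remain optimal. We also find the exact asymptotic error of the ideal residual bootstrap selector with a cross-validation pilot. It loses a universal factor when $p$ is small ($1.003$ for $k=1$), beats cross-validation by a power of $n$ between $p^*/2$ and $p^*$, and gives inconsistent fitted values beyond $p^*$. A leave-one-out pilot removes this failure.

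**Keywords:** Benign overfitting; Bootstrap; Categorical covariates; Circular data; Cross-validation; Phase transition.

## 1 Introduction

Experiments with a directional response often record a few quantitative covariates and many qualitative ones, such as treatment, group and order of presentation. Kernel estimators for circular responses (Di Marzio et al., 2013; Meilán-Vila et al., 2021) were extended to such data by Francisco-Fernández and Meilán-Vila (2026), using the product kernel of Racine and Li (2004). They select bandwidths by cross-validation and by a residual bootstrap whose pilot is the cross-validated fit. Their simulations favor the bootstrap in terms of the circular average squared error (CASE), and they suggest adding further factors to the model. They give no theory for either selector. This leaves open whether the bootstrap step improves on cross-validation, and how many factors can safely be added.

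Existing results for Euclidean responses suggest that little is at stake. With a fixed set of covariates, cross-validation is asymptotically optimal for the average squared error (Härdle and Marron, 1985). In the presence of a relevant continuous covariate, it also sends the bandwidths of irrelevant factors to their upper limits (Hall et al., 2007). Selk (2022) extends this to functional covariates, and Ouyang et al. (2009) treat purely discrete designs. Bootstrap selectors based on a preliminary fit go back to Faraway (1990) and Faraway and Jhun (1990). The theory of related two-stage selectors emphasizes oversmoothed pilots (Härdle et al., 1992).

The picture changes when the number of factors grows, even slowly. The cross-validated bandwidth of an irrelevant factor can err in only one direction, because its ideal value is an endpoint of its range. Between two different observations, these small errors largely cancel. An observation agrees with itself on every factor, however, so its own weight is multiplied by all of them. The leave-one-out criterion never sees this weight.

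It is known that a kernel with a spike on the diagonal can interpolate and still predict well. The spike may be built in (Belkin et al., 2019; Haas et al., 2023) or arise from high dimension (El Karoui, 2010; Liang and Rakhlin, 2020). Here it is created by cross-validation, out of variables that it appears to have removed. We are not aware of earlier results on this effect.

We work with periodic continuous covariates, homoscedastic errors, independent balanced irrelevant factors, and the search set (2) below. In that setting we obtain:

1. the exact asymptotic CASE of cross-validation, including the transition to interpolation;
2. the exact asymptotic CASE of the ideal bootstrap selector on both sides of that transition, which shows that one bootstrap step squares the excess error of its pilot below the transition;
3. two simple modifications that prevent the breakdown.

For one continuous covariate, the transition occurs with only of the order of $n^{1/10}\log n$ factors.

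Section 2 presents the model and the estimator. Section 3 states the results, and Section 4 discusses them. The formal assumptions and the proofs are in the Supplementary Material.

## 2 The circular regression model and its estimator

Let $(X_i,U_i,Z_i,\Theta_i)$, $i=1,\dots,n$, be a random sample from
$$\Theta=[m(V)+\varepsilon]\pmod{2\pi},\qquad V=(X,U).$$
Here $X$ lies on the torus $(\mathbb R/\mathbb Z)^k$, which avoids boundary effects. The vector $U\in\mathcal U$ contains a fixed number $q\ge0$ of relevant factors, and $V$ has density $f$. The vector $Z$ contains $p=p_n$ independent irrelevant factors, the $l$th having $c_l$ equally likely levels. The error is independent of the covariates, with $\mathbb E e^{\mathrm i\varepsilon}=\ell>0$. The analyst does not know which factors are relevant.

The estimator of Francisco-Fernández and Meilán-Vila (2026) is
$$\hat m_H(x,u,z)=\arg\sum_{j=1}^nK_h(x-X_j)\,L(u,U_j)\,L(z,Z_j)\,e^{\mathrm i\Theta_j},\tag{1}$$
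with any fixed convention for $\arg 0$. We take $K_h$ to be the wrapped Gaussian density with covariance $h^2I_k$. The function $L$ is a product of Aitchison and Aitken (1976) kernels. A factor with $c$ levels and bandwidth $\lambda$ contributes $1-\lambda$ for a match and $\lambda/(c-1)$ for a mismatch. The vector $H$ consists of $h$ and one bandwidth for each of the $q+p$ factors.

The *standard range* is $0\le\lambda\le(c-1)/c$, whose upper end deletes the factor. It gives the same family of estimators as the kernel of Racine and Li (2004). We use it unless stated otherwise. Francisco-Fernández and Meilán-Vila (2026) write the kernel with $0\le\lambda\le1$. We call this the *extended range* and treat it in Section 3.3.

A balanced factor inflates the variance by $c[(1-\lambda)^2+\lambda^2/(c-1)]\in[1,c]$. Fix any sequence $\Omega_n\to\infty$ with $\Omega_n=n^{o(1)}$. All criteria are minimized globally, up to a tolerance $n^{-2}$, over
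$$\mathcal H=\Big\{H:\ \Omega_n^{-1}\le hn^{1/(k+4)}\le\Omega_n,\quad\prod_{\text{all factors}}c\Big[(1-\lambda)^2+\frac{\lambda^2}{c-1}\Big]\le\Omega_n\Big\}.\tag{2}$$
This set treats relevant and irrelevant factors alike.

We measure error at the design points and at a new point $(V_0,Z_0)$ by
$$\operatorname{CASE}(H)=\frac1n\sum_i\{1-\cos[m(V_i)-\hat m_H(V_i,Z_i)]\},\qquad \operatorname{PE}(H)=\mathbb E_0\{1-\cos[m(V_0)-\hat m_H(V_0,Z_0)]\},$$
where $\mathbb E_0$ averages over the new point only.

Our benchmark is the optimal error when $Z$ is deleted. From now on, $\lambda=(\lambda_1,\dots,\lambda_q)$ denotes the bandwidths of $U$. Define
$$\mu_\lambda(x,u)=\sum_{u'}L(u,u')\frac{f(x,u')}{f(x,u)}e^{\mathrm i[m(x,u')-m(x,u)]},$$
$$B_0=\frac{\nabla f^\top\nabla m}{f}+\frac12\operatorname{tr}\nabla^2m,\qquad B_s=\operatorname{Im}\frac{\partial\mu_\lambda}{\partial\lambda_s}\Big|_{\lambda=0}\quad(1\le s\le q).$$
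The leading bias is $B_H=h^2B_0+\sum_s\lambda_sB_s$. Put
$$\mathcal B=\min_{b\in[0,\infty)^q}\mathbb E\Big(B_0+\sum_sb_sB_s\Big)^2,\qquad\varsigma=\frac{\mathbb E\sin^2\varepsilon}{2\ell^2},\qquad\nu(h)=\frac{|\mathcal U|}{(4\pi)^{k/2}h^k}.$$
The benchmark is $R_n=\min_h\{\mathcal Bh^4/2+\varsigma\nu(h)/n\}$, attained at $h_0\asymp n^{-1/(k+4)}$. With $N=n^{4/(k+4)}$, we have $R_n\asymp1/N$.

The irrelevant factors enter the results only through
$$\tau_n=\frac{\sum_{l=1}^p\sqrt{c_l-1}}{\sqrt{\pi\nu(h_0)}},\qquad\gamma_n=\frac{\tau_n}{\log N},\qquad a_n=\frac{e^{\tau_n}}{(2\pi)^{k/2}nh_0^k}\asymp N^{\gamma_n-1}.\tag{3}$$
For binary factors, $\gamma_n=p/p^*$ with $p^*=\sqrt{\pi\nu(h_0)}\,\log N$.

Finally, let $F_r=\mathbb Ef(V)^{-r}$ and
$$G(a)=\mathbb E\{1-\cos\arg[\ell f(V)+ae^{\mathrm i\varepsilon}]\}.$$
Then $G(a)\sim\varsigma F_2a^2$ as $a\to0$, and $G(a)\to1-\ell$ as $a\to\infty$.

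## 3 Bandwidth selection

Assumptions (A1)–(A4) are listed in Section A.1. They describe the model above, impose smoothness and nondegeneracy, and require $p\le n^{k/(k+4)-\delta}$ for some $\delta>0$. Limits of random quantities are in probability.

### 3.1 Cross-validation

Let $H_{\rm CV}$ minimize over $\mathcal H$ the criterion
$$\operatorname{CV}(H)=\frac1n\sum_i\{1-\cos[\Theta_i-\hat m_H^{(-i)}(V_i,Z_i)]\},$$
where the superscript indicates that observation $i$ is omitted. The goodness-of-fit measure $R^2_{\rm circ}$ is one minus the ratio of the cosine losses of the fitted values and of the sample mean direction.

**Theorem 3.1.** *Assume (A1)–(A4) and use the standard range.*

*(i) The cross-validated bandwidths of the irrelevant factors tend to their upper limits, uniformly over the factors. Moreover, $\operatorname{PE}(H_{\rm CV})/R_n\to1$ and $\inf_{\mathcal H}\operatorname{CASE}/R_n\to1$.*

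*(ii) The error at the design points is*
$$\operatorname{CASE}(H_{\rm CV})=[1+o_P(1)]\,[R_n+G(a_n)].$$

*(iii) If $a_n\to0$, the cross-validated fit has $R^2_{\rm circ}\to1-(1-\ell)/(1-|\mathbb Ee^{\mathrm i\Theta}|)$, the population value. If $a_n\to\infty$, the average cosine loss of its residuals tends to zero and $R^2_{\rm circ}\to1$.*

**Remark 3.1.** Cross-validation is thus asymptotically optimal for CASE if and only if $Na_n^2\to0$. Its fitted values are consistent if and only if $a_n\to0$. For binary factors, the passage from consistency to interpolation takes place in a window of relative width $O(1/\log n)$ around $p^*$, and $G$ gives its profile. By part (i), the failure is invisible in the limits of the individual bandwidths and in the prediction error.

### 3.2 Bootstrap-based bandwidth selection

Write $\tilde m_i=\hat m_{H_{\rm CV}}(V_i,Z_i)$. Rotate the residuals $\Theta_i-\tilde m_i$ so that their mean direction is zero, and draw $\varepsilon_1^*,\dots,\varepsilon_n^*$ from them with replacement. Let $\hat m_H^*$ be (1) computed from $\Theta_i^*=\tilde m_i+\varepsilon_i^*$. The selector $H_{\rm boot}$ minimizes over $\mathcal H$
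$$\operatorname{Boot}(H)=\mathbb E^*\frac1n\sum_i\{1-\cos[\tilde m_i-\hat m_H^*(V_i,Z_i)]\}.$$
This is Algorithm 1 of Francisco-Fernández and Meilán-Vila (2026) with their choice of pilots, in its ideal form with infinitely many resamples.

Define
$$\Phi_k(t)=\frac k4t^4+t^{-k}+1-2(1+t^2/2)^{-k/2}+(1+t^2)^{-k/2}.$$
The function
$$t^{k+1}\Phi_k'(t)/k=t^{k+4}+(t^{-2}+\tfrac12)^{-k/2-1}-(t^{-2}+1)^{-k/2-1}-1$$
is strictly increasing, negative near $0$ and positive at $1$. Hence $\Phi_k$ has a unique minimizer $t_k\in(0,1)$. Set $\rho_k=(kt_k^4+4t_k^{-k})/(k+4)>1$. Numerically, $t_1\approx0.963$ and $\rho_1\approx1.003$.

**Theorem 3.2.** *Assume (A1)–(A4) and use the standard range.*

*(i) If $\limsup\gamma_n<1$, then*
$$\operatorname{CASE}(H_{\rm boot})=[1+o_P(1)]\Big[\rho_kR_n+\frac{\varsigma F_3^2}{F_2}\,a_n^4\Big].$$
*If $\limsup\gamma_n<3/4$, then also $h_{\rm boot}/h_0\to t_k$.*

*(ii) If $\liminf\gamma_n>1$, then $\operatorname{CASE}(H_{\rm boot})\to1-\ell$.*

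**Remark 3.2.** When $\gamma_n\to\gamma$, the two theorems give the following values of CASE.

| Regime | Cross-validation | Bootstrap |
|---|---|---|
| $0\le\gamma<1/2$ | $\sim R_n$ | $\sim\rho_kR_n$ |
| $1/2<\gamma<3/4$ | $N^{-2(1-\gamma)+o(1)}$ | $\sim\rho_kR_n$ |
| $3/4<\gamma<1$ | $N^{-2(1-\gamma)+o(1)}$ | $N^{-4(1-\gamma)+o(1)}$ |
| $\gamma>1$ | $\to1-\ell$ | $\to1-\ell$ |

The first row includes $p=0$. There the bootstrap bandwidth misses the optimum by a factor that depends only on $k$. In the middle rows, the bootstrap replaces the excess error $a_n^2$ by $a_n^4$. Its advantage is greatest at $\gamma=3/4$, where it is a factor $n^{2/(k+4)+o(1)}$.

### 3.3 Two modifications

**Theorem 3.3.** *Assume (A1)–(A4).*

*(i) Use the standard range, but take $\tilde m_i=\hat m^{(-i)}_{H_{\rm CV}}(V_i,Z_i)$ throughout the bootstrap. Then $\operatorname{CASE}(H_{\rm boot})/R_n\to\rho_k$ for every sequence $p$ allowed by (A3).*

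*(ii) Use the extended range and the original pilot, and suppose that $p=O(n^{k/(2k+8)}\log^4n)$. Then $\operatorname{CASE}(H_{\rm CV})/R_n\to1$ and $\operatorname{CASE}(H_{\rm boot})/R_n\to\rho_k$.*

**Remark 3.3.** The first modification reuses values that cross-validation has already computed. The second allows a mismatch to weigh slightly more than a match, so that bandwidth errors of opposite signs cancel. For $1<\gamma<\infty$, the choice between the two ranges therefore decides whether the fitted values are inconsistent or rate optimal.

## 4 Discussion

In the model studied here, automatic removal of irrelevant factors protects predictions for much longer than it protects fitted values. The distinction matters because diagnostics, goodness-of-fit summaries and resampling schemes are built from fitted values. Beyond the threshold, a residual bootstrap resamples errors that have all but vanished.

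The results also give the bootstrap selector a precise justification. With one continuous covariate and $\limsup\gamma_n<1$, it costs at most about 0.3% asymptotically relative to cross-validation, and it can gain a power of $n$.

The constants rely on the Gaussian kernel with a common $h$, on homoscedastic errors, and on independent balanced irrelevant factors. We have not treated boundaries, minimization outside (2), finitely many resamples, or the unmodified bootstrap at $\gamma=1$. The results are asymptotic, and their accuracy in moderate samples remains to be studied.

## References

Aitchison, J. and Aitken, C. G. G. (1976). Multivariate binary discrimination by the kernel method. *Biometrika* 63, 413–420.

Belkin, M., Rakhlin, A. and Tsybakov, A. B. (2019). Does data interpolation contradict statistical optimality? *AISTATS*; arXiv:1806.09471.

Di Marzio, M., Panzera, A. and Taylor, C. C. (2013). Non-parametric regression for circular responses. *Scand. J. Stat.* 40, 238–255.

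El Karoui, N. (2010). The spectrum of kernel random matrices. *Ann. Statist.* 38, 1–50.

Faraway, J. J. (1990). Bootstrap selection of bandwidth and confidence bands for nonparametric regression. *J. Stat. Comput. Simul.* 37, 37–44.

Faraway, J. J. and Jhun, M. (1990). Bootstrap choice of bandwidth for density estimation. *J. Amer. Statist. Assoc.* 85, 1119–1122.

Francisco-Fernández, M. and Meilán-Vila, A. (2026). Analyzing directional errors in spatial orientation using nonparametric circular regression with mixed covariates. arXiv:2604.21498.

Haas, M., Holzmüller, D., von Luxburg, U. and Steinwart, I. (2023). Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. arXiv:2305.14077.

Hall, P., Li, Q. and Racine, J. S. (2007). Nonparametric estimation of regression functions in the presence of irrelevant regressors. *Rev. Econ. Stat.* 89, 784–789.

Härdle, W., Hall, P. and Marron, J. S. (1992). Regression smoothing parameters that are not far from their optimum. *J. Amer. Statist. Assoc.* 87, 227–233.

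Härdle, W. and Marron, J. S. (1985). Optimal bandwidth selection in nonparametric regression function estimation. *Ann. Statist.* 13, 1465–1481.

Liang, T. and Rakhlin, A. (2020). Just interpolate: kernel "ridgeless" regression can generalize. *Ann. Statist.* 48, 1329–1347.

Meilán-Vila, A., Francisco-Fernández, M., Crujeiras, R. M. and Panzera, A. (2021). Nonparametric multiple regression estimation for circular response. *TEST* 30, 650–672.

Ouyang, D., Li, Q. and Racine, J. S. (2009). Nonparametric estimation of regression functions with discrete regressors. *Econometric Theory* 25, 1–42.

Racine, J. and Li, Q. (2004). Nonparametric estimation of regression functions with both categorical and continuous data. *J. Econometrics* 119, 99–130.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* 22, 146–163.

Ross, N. (2011). Fundamentals of Stein's method. *Probab. Surv.* 8, 210–293.

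Selk, L. (2022). Uniform convergence rates and automatic variable selection in nonparametric regression with functional and categorical covariates. arXiv:2209.15079.

---

# Supplementary Material

## A Asymptotic properties of the selectors: assumptions and proofs

### A.1 Assumptions

**(A1)** The integers $k\ge1$ and $q\ge0$ are fixed. The density $f$ is positive, and $f$ and $e^{\mathrm im}$ are four times continuously differentiable on the torus.

**(A2)** The error is independent of $V$, has a continuous distribution, and satisfies $\mathbb Ee^{\mathrm i\varepsilon}=\ell>0$.

**(A3)** The factors $Z_l$ are independent of each other and of $(V,\varepsilon)$. Each is uniform on $c_l\ge2$ levels, with $c_l$ bounded. For some $\delta>0$, $p\le n^{k/(k+4)-\delta}$.

**(A4)** The functions $B_0,\dots,B_q$ are linearly independent. For every $\lambda\ne0$ in the range used, $\mu_\lambda(V)\ne0$ almost surely and $\mathbb P[\arg\mu_\lambda(V)\ne0]>0$.

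Assumption (A4) says that smoothing over the relevant covariates creates bias. For $q=0$ it reduces to $B_0\not\equiv0$.

### A.2 Notation and tools

**Parametrization.** Replace the bandwidth $\lambda'$ of $Z_l$ by $\theta_l=(c_l-1-c_l\lambda')/\sqrt{c_l-1}$, and write $H=(h,\lambda,\theta)$. The standard range is $0\le\theta_l\le\sqrt{c_l-1}$. The extended range has lower limit $-1/\sqrt{c_l-1}$. Up to a constant factor, $L(Z_i,Z_j)$ equals
$$L_{ij}=\prod_l(1+\theta_l\phi_{ijl}),\qquad\phi_{ijl}=\frac{c_l1\{Z_{il}=Z_{jl}\}-1}{\sqrt{c_l-1}}.$$
For $i\ne j$, $\phi_{ijl}$ has mean $0$ and variance $1$, and $\mathbb EL_{ij}^2=\Lambda:=\prod_l(1+\theta_l^2)\le\Omega_n$. In particular, $|\theta|^2=o(\log n)$ on $\mathcal H$.

Write $m_i=m(V_i)$, $f_i=f(V_i)$ and $y_i=e^{\mathrm i\varepsilon_i}/\ell$. Thus $\mathbb Ey_i=1$ and $\mathbb E(\operatorname{Im}y_i)^2=2\varsigma$. Define matrices with zero diagonal by
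$$P_{ij}=\frac{K_h(X_i-X_j)L(U_i,U_j)e^{\mathrm i(m_j-m_i)}}{nf_i},\qquad W_{ij}=W^h_{ij}=\frac{K_h(X_i-X_j)1\{U_i=U_j\}}{nf_i}.$$
They satisfy
$$|P_{ij}-W_{ij}|\le C(|\lambda|+|X_i-X_j|)K_h(X_i-X_j)/n.\tag{S1}$$
The *self-weight* is
$$a=a(H)=n^{-1}K_h(0)\prod_s(1-\lambda_s)\prod_l(1+\sqrt{c_l-1}\,\theta_l).$$
With this notation,
$$\hat m_H(V_i,Z_i)-m_i=\arg\Big(\sum_jP_{ij}L_{ij}y_j+ay_i/f_i\Big).\tag{S2}$$
The leave-one-out error is the same expression with $a=0$. We also put
$$S=Py,\qquad\zeta^h=W^h\operatorname{Im}y,\qquad\eta=h^2+|\lambda|,\qquad R(H)=\tfrac12\mathbb EB_H^2+\varsigma\Lambda\nu(h)/n.$$
For large $n$, $\min_{\mathcal H}R=R_n$. By (A4), $R(H)\ge c\eta^2$.

**Orders of magnitude.** Let $D=n/N$. For a vector $x$ indexed by the observations, let $\langle x\rangle=n^{-1}\sum_ix_i$ and $\|x\|^2=\langle|x|^2\rangle$. Products of vectors are taken entrywise.

We write $\xi\prec\xi'$ if, for each $\delta>0$, with probability tending to one, $|\xi|\le n^\delta\xi'$ simultaneously for all indices and bandwidths involved. We write $\xi\ll\xi'$, or $\xi=o_*(\xi')$, if $\xi\prec n^{-\kappa}\xi'$ for some $\kappa>0$. Let
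$$\operatorname{rem}(x)=O(x^3)+o_*(x^2).$$
Since $N^{-1/2}\prec\eta$, any term $\ll1/N$ is absorbed by $\operatorname{rem}(\eta)$. The symbol $c_0$ denotes a sufficiently small positive constant.

**Locality.** Partition the torus into equal cubes with side of order $\Omega_nn^{-1/(k+4)}\log n$. There are at most $D$ cubes, each containing $\prec N$ observations. Between cubes that do not touch, the Gaussian kernels used below are smaller than every power of $n$, and we drop these terms.

An array $A$ is *local* if $A_{ii}=0$, $A_{ij}\prec1/N$, and $A_{ij}=0$ unless the cubes of $i$ and $j$ coincide or touch. Its absolute row and column sums are $\prec1$, so the Schur test gives
$$\|Ax\|\prec\|x\|.\tag{S3}$$

**Concentration.** Real martingale differences satisfy $\|\sum d_i\|_{L^r}^2\le(r-1)\sum\|d_i\|_{L^r}^2$ for $r\ge2$ (Rio, 2009). We use the following consequences, usually conditionally on part of the data.

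**(T1)** A sum of independent centered terms bounded by $s_i$ has $L^r$ norm at most $C(r\sum s_i^2)^{1/2}$. Consider next a sum over pairs of independent variables, whose terms are bounded by $s_{ij}$ and centered in each argument. Applying the inequality twice bounds its $L^r$ norm by $Cr(\sum s_{ij}^2)^{1/2}$.

**(T2)** Suppose that $\xi_I$ depends only on independent variables attached to the observations in cube $I$ and its neighbors. Coloring the cubes splits $\sum_I(\xi_I-\mathbb E\xi_I)$ into a bounded number of sums of independent terms.

- If $\|\xi_I\|_{L^r}\le sn^{o(1)}$ for each fixed $r$, the sum is $\prec s\sqrt D$.
- If $\|\xi_I\|_{L^r}\le rs$ for all $r\ge2$, Bernstein's inequality bounds it by $Cs(\sqrt{tD}+t)$ with probability at least $1-Ce^{-t}$.

The resulting bounds fail with probability smaller than every power of $n$. We apply them to quantities that depend on a fixed number of real parameters, such as $(h,\lambda)$, with Lipschitz constants polynomial in $n$. A union bound over a polynomial grid makes them uniform in those parameters. Uniformity in $\theta$ is the subject of Lemma A.2.

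### A.3 Three lemmas

**Lemma A.1.** *The following hold uniformly in $h$, $\lambda$ and $g\asymp h_0$.*

*(a) $S_i-\mu_\lambda(V_i)\ll1$ and $(|S_i-1|-C\eta)_+\prec N^{-1/2}$. The same holds with $\sum_jP_{ij}$ in place of $S_i$. Moreover,*
$$\operatorname{Im}S_i=B_H(V_i)+\zeta_i^h+O(\eta^2)+o_*(\eta).$$

*(b) Let $\bar h=(h^2+g^2)^{1/2}$ and $\tilde\nu(h,g)=\nu(g)-2\nu((g^2+h^2/2)^{1/2})+\nu(\bar h)$. Then $W^h\zeta^g-\zeta^{\bar h}\ll N^{-1/2}$ entrywise, and*
$$\|B_H+\zeta^h\|^2=\mathbb EB_H^2+2\varsigma\nu(h)/n+o_*(\eta^2),$$
$$\|B_H+\zeta^{\bar h}-\zeta^g\|^2=\mathbb EB_H^2+2\varsigma\tilde\nu(h,g)/n+o_*(\eta^2).$$

*(c) For $|\lambda|\le c_0$, $\operatorname{CV}(h,\lambda,0)=\langle1-\cos\varepsilon\rangle+\ell R(h,\lambda,0)+\operatorname{rem}(\eta)$.*

*Proof.* (a) Given $V_i$, the sum $S_i$ has independent terms $\prec1/N$ and variance $\prec1/N$. Its fluctuation is $\prec N^{-1/2}$ by Bernstein's inequality. By (S1), the fluctuation of $((P-W)y)_i$ is $\prec(h+|\lambda|)N^{-1/2}\ll\eta$. Taylor expansion of $K_h*(fe^{\mathrm im})$ gives $\mathbb E(S_i\mid V_i)=\mu_\lambda(V_i)+O(h^2)$, with imaginary part $B_H(V_i)+O(\eta^2)$. The argument also applies with $y$ replaced by $1$.

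(b) For $j\ne i$, condition on $V_i,V_j$. Since $K_h*K_g=K_{\bar h}$, the mean of $(W^hW^g)_{ij}$ differs from $W^{\bar h}_{ij}$ by $\prec h/N$. Its fluctuation is $\prec N^{-3/2}$. The diagonal entries are $\prec1/N$. The first claim now follows from (T1), given all the $V_i$.

Still given the $V_i$, (T2) shows that each squared norm is within $\prec\eta^2/\sqrt D$ of its mean. That mean is
$$\|B_H\|^2+\frac{2\varsigma}n\sum_{i\ne j}\frac{J(X_i-X_j)^21\{U_i=U_j\}}{(nf_i)^2},$$
where $J=K_h$ or $J=K_{\bar h}-K_g$. By Bernstein's inequality, the sum over $j$ is $\int J^2/(nf_i)+o_*(1/N)$. Finally, $\mathbb Ef(V)^{-1}=|\mathcal U|$, and $\int K_hK_g=[2\pi(h^2+g^2)]^{-k/2}$ up to a negligible term.

(c) By (a) and Taylor expansion,
$$\operatorname{CV}(h,\lambda,0)-\langle1-\cos\varepsilon\rangle=\Big\langle-\sin\varepsilon\operatorname{Im}S+\tfrac12\sin\varepsilon\operatorname{Im}[(S-1)^2]+\tfrac12\cos\varepsilon(\operatorname{Im}S)^2\Big\rangle+\operatorname{rem}(\eta).$$
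Split $y=1+(y-1)$ and apply (T1), given the $V_i$. This gives
$$\langle\sin\varepsilon\operatorname{Im}S\rangle\prec\eta/\sqrt n+\sqrt D/n\ll\eta^2.\tag{S4}$$
The same bound holds with weights $1/f_i$. Since $S_i$ does not involve $\varepsilon_i$, the averages $\langle\sin\varepsilon\operatorname{Im}[(S-1)^2]\rangle$ and $\langle(\cos\varepsilon-\ell)(\operatorname{Im}S)^2\rangle$ are conditionally centered. They are $\prec\eta^2/\sqrt D$ by (T2). Parts (a) and (b) evaluate the remaining term $\ell\|\operatorname{Im}S\|^2/2$. ∎

A data-dependent $\theta$ can make individual weights $L_{ij}$ very large. The next lemma shows that this affects few observations, and that the other weights obey a uniform expansion. Put
$$\bar p=p+D^{1/4},\qquad\vartheta=|\theta|+(\bar p/D)^{1/2}.$$
By (A3), $\bar p\ll D$.

**Lemma A.2.** *There are sets $\mathcal E=\mathcal E(\theta)\subset\{1,\dots,n\}$ and symmetric arrays $Y=Y(\theta)$ with the following properties, uniformly over $\Lambda\le\Omega_n$ in either range.*

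*(a) $|\mathcal E|\ll D$ and $|\mathcal E|\le CD\vartheta^2/\log^8n$. If $i\notin\mathcal E$ and $j\ne i$, then $L_{ij}\prec1$ and $L_{ij}=1+Y_{ij}+O(n^{-3})$.*

*Let $A$ be a local complex array, and let $Q_i$ be uniformly bounded real quadratic forms on $\mathbb C$. Both may depend on $(V_j,\varepsilon_j)_{j\le n}$ and on a fixed number of parameters as in Section A.2. Put $b_i=\sum_jA_{ij}Y_{ij}$. Then:*

*(b) $\displaystyle\langle b\rangle=\frac1n\sum_l\theta_l\sum_{i,j}A_{ij}\phi_{ijl}+o_*(\vartheta^2/N)$, and $\langle b\rangle\ll1/N$.*

*(c) $\displaystyle\langle Q(b)\rangle=\frac{\Lambda-1}n\sum_{i,j}Q_i(A_{ij})+o_*(\vartheta^2/N)$, and $\langle|b|^2\wedge|b|^3\rangle\ll\vartheta^2/N$. In particular, $\|b\|\prec\vartheta N^{-1/2}$.*

*(d) $\displaystyle\frac1n\sum_{i\notin\mathcal E}\sum_j|A_{ij}|^2L_{ij}^2=\frac\Lambda n\sum_{i,j}|A_{ij}|^2+o_*(1/N)$.*

*Proof.* Let $t=\bar p\log^2n$. First restrict the coordinates of $\theta$ to multiples of $n^{-5}$. This grid has $e^{o(t)}$ points, so a failure probability $Ce^{-t}$ at each point suffices.

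Call a pair $i\ne j$ *exceptional* if
$$|\theta^\top\phi_{ij}|>\min\{\vartheta\log^5n,\ \vartheta^{1/2}\log^{3/4}n\},$$
and *ordinary* otherwise. Let $\mathcal E$ be the set of observations that belong to an exceptional pair. By Hoeffding's inequality, a pair is exceptional with probability at most $e^{-M}$, where
$$M=c\min\{\log^{10}n,\ \vartheta^{-1}\log^{3/2}n\}.$$
Since $\vartheta^2=o(\log n)$, we have $M/\log n\to\infty$.

Identify the levels of $Z_l$ with a cyclic group. Then $\phi_{ij}$ is a function of $Z_i-Z_j$, and these differences are independent along the edges of any forest. The exceptional pairs therefore contain a forest with $s$ edges with probability at most $(n^2e^{-M})^s\le e^{-sM/2}$. They always contain a forest with at least $|\mathcal E|/2$ edges. Taking $s=\lceil2t/M\rceil$, we obtain, with probability at least $1-e^{-t}$,
$$|\mathcal E|\le4t/M\le C\bar p/\log^8n+C\bar p\,\vartheta\sqrt{\log n}.$$
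Both bounds on $|\mathcal E|$ follow, because $\bar p\le D\vartheta^2$ and $\bar p\vartheta\le D\vartheta^2(\bar p/D)^{1/2}$.

For an ordinary pair, $0\le L_{ij}\le\exp(\theta^\top\phi_{ij})\le n^{o(1)}$. We also have
$$|L_{ij}-1-\theta^\top\phi_{ij}|\le n^{o(1)}\vartheta^2.$$
Indeed, if $\vartheta\log^5n\le1$, this follows from $\log L_{ij}=\theta^\top\phi_{ij}+O(|\theta|^2)$. Otherwise it is immediate. Define
$$Y_{ij}=\theta^\top\phi_{ij}+Y'_{ij},$$
where $Y'_{ij}$ is $(L_{ij}-1-\theta^\top\phi_{ij})1\{\text{ordinary}\}$ minus its mean. Since $\mathbb EL_{ij}^4\le e^{C|\theta|^2}=n^{o(1)}$, Hölder's inequality shows that this mean, and also $\mathbb EY_{ij}^2-(\Lambda-1)$, are smaller than every power of $n$. This proves (a) on the grid. As centered functions of $Z_i-Z_j$, both $Y_{ij}$ and $Y'_{ij}$ are centered in each argument.

Now condition on $(V_j,\varepsilon_j)_{j\le n}$.

For (b), (T1) shows that the contribution of one cube of rows to $\sum A_{ij}Y'_{ij}$ has $L^r$ norm at most $r\vartheta^2n^{o(1)}$. By (T2), the total is $\prec\vartheta^2(\sqrt{tD}+t)\ll\vartheta^2D$. By (T1) again, $\sum_{i,j}A_{ij}\phi_{ijl}\prec\sqrt D$ for all $l$. The linear term is therefore $\prec\sqrt{pD}/n\ll1/N$.

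For (c), condition also on $Z_i$. Then $\sum_jA_{ij}\theta^\top\phi_{ij}$ has independent terms indexed by $(j,l)$, and $\sum_jA_{ij}Y'_{ij}$ has independent terms indexed by $j$. Hence
$$\|b_i\|_{L^r}\le\sqrt r\,\vartheta N^{-1/2}n^{o(1)}\qquad\text{for all }r\ge2.$$
The sum of $Q_i(b_i)$, or of $|b_i|^2\wedge|b_i|^3$, over a cube thus has $L^r$ norm at most $r\vartheta^2n^{o(1)}$. By (T2), both averages are within $o_*(\vartheta^2/N)$ of their means. The means are given by $\mathbb EQ_i(b_i)=\mathbb EY_{12}^2\sum_jQ_i(A_{ij})$ and bounded using $\mathbb E|b_i|^3\prec\vartheta^3N^{-3/2}$.

For (d), apply (T2) to $\sum|A_{ij}|^2L_{ij}^21\{\text{ordinary}\}$, whose cube sums are at most $n^{o(1)}$. The rows in $\mathcal E$ contribute $\prec|\mathcal E|/N$ to this sum.

For general $\theta$, round each coordinate toward zero, and use $\mathcal E$ and $Y$ from the resulting grid point. For an ordinary pair, $|\partial L_{ij}/\partial\theta_l|\le C\exp(\theta^\top\phi_{ij})\prec1$ along the connecting segment. Thus $L_{ij}$ changes by $O(n^{-3})$. The changes in the other quantities are negligible. ∎

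We omit the $O(n^{-3})$ terms from now on. They are harmless because each Taylor bound used below holds for every complex argument and has a locally Lipschitz right-hand side. By Cauchy–Schwarz, deleting the rows in $\mathcal E$ changes $\langle b\rangle$ by $o_*(1/N)$. The same is true of the average of any vector with entries $\prec1$.

For $a\in[0,\infty)$, let $\Delta=\arg[\mu_\lambda(V)+ay/f(V)]$. For $a=\infty$, let $\Delta=\varepsilon$.

**Lemma A.3.** *Uniformly on $\mathcal H$,*
$$\operatorname{CV}(H)=1-\ell\,\mathbb E\cos\arg\mu_\lambda(V)+o_P(1),\qquad\operatorname{CASE}(H)=\mathbb E(1-\cos\Delta)+o_P(1),$$
$$\langle1-\cos(\Theta-\hat m_H)\rangle=\mathbb E[1-\cos(\varepsilon-\Delta)]+o_P(1).$$
*The limits are continuous in $(\lambda,a)$, including at $a=\infty$. The first is minimized only at $\lambda=0$. The second vanishes only at $\lambda=0$, $a=0$. The third vanishes exactly when $a=\infty$.*

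*Proof.* By Lemmas A.1(a) and A.2(a),(c), the sum $\sum_jP_{ij}L_{ij}y_j$ is within $o(1)$ of $\mu_\lambda(V_i)$ for all but $o(n)$ indices, uniformly in $H$. The empirical law of $(V_i,\varepsilon_i)$ converges weakly to that of $(V,\varepsilon)$.

For each $(\lambda,a)$, the variable $[\mu_\lambda(V)+ay/f(V)]/(1+a)$ is almost surely nonzero, by (A2) and (A4). The continuous mapping theorem therefore applies to (S2) along every convergent sequence of parameters. Compactness gives uniformity.

The statements about the minimizer and the zeros follow from (A4) and the continuity of the law of $\varepsilon$. ∎

### A.4 Proof of Theorem 3.1

Steps 1 and 3 apply to both ranges.

**Step 1: the cross-validation criterion.** Let $|\lambda|\le c_0$, so that $|S_i-1|\le1/2$. Apply Lemma A.2 with $A_{ij}=P_{ij}y_j/S_i$, and put $e_i=\varepsilon_i-\arg S_i$. For $i\notin\mathcal E$, the leave-one-out residual is $e_i-\arg(1+b_i)$. For every $b\in\mathbb C$,
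$$\cos e_i-\cos[e_i-\arg(1+b)]=-\sin e_i\operatorname{Im}b+Q_i(b)+O(|b|^2\wedge|b|^3),$$
where $Q_i(b)=\frac12[\sin e_i\operatorname{Im}(b^2)+\cos e_i(\operatorname{Im}b)^2]$. The loss is bounded, so using the same formula for $i\in\mathcal E$ costs $O(|\mathcal E|)$. Hence
$$n[\operatorname{CV}(H)-\operatorname{CV}(h,\lambda,0)]=-\theta^\top T+\Gamma(\Lambda-1)+O(|\mathcal E|)+o_*(D\vartheta^2),\tag{S5}$$
where
$$T_l=\sum_{i,j}\sin e_i\operatorname{Im}(A_{ij})\phi_{ijl},\qquad\Gamma=\sum_{i,j}Q_i(A_{ij}).$$

Given $(V_j,\varepsilon_j)_{j\le n}$, the $T_l$ are independent and centered. The $\phi_{ijl}$ are uncorrelated over unordered pairs, so the $T_l$ have common variance
$$\sigma_T^2=\sum_{i<j}(\sin e_i\operatorname{Im}A_{ij}+\sin e_j\operatorname{Im}A_{ji})^2.$$
In $\Gamma$ and $\sigma_T^2$, replace $A_{ij}$ by $W_{ij}y_j$, $e_i$ by $\varepsilon_i$, and $W_{ji}$ by $W_{ij}$. By (S1) and Lemma A.1(a), the error is $\nu(h)[O(|\lambda|)+o_*(1)]$. The resulting sums concentrate by (T2), and $\sum W_{ij}^2=\nu(h)[1+o_*(1)]$. Thus
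$$\Gamma=\ell\varsigma\nu(h)[1+O(|\lambda|)+o_*(1)],\qquad\sigma_T^2=8\ell^2\varsigma^2\nu(h)[1+O(|\lambda|)+o_*(1)].\tag{S6}$$

Since $\theta^\top T\ll D$, Lemma A.1(c) and (S5)–(S6) give
$$\operatorname{CV}(H)=\langle1-\cos\varepsilon\rangle+\ell R(H)+\operatorname{rem}(\eta).$$
Write $H_{\rm CV}=(\hat h,\hat\lambda,\hat\theta)$. By Lemma A.3, $\hat\lambda\to0$, so the remainder at $H_{\rm CV}$ is $o_P(R(H_{\rm CV}))$. Comparison with the minimizer of $R$ gives $R(H_{\rm CV})=O(1/N)$. Reinserting this bound gives $R(H_{\rm CV})-R_n\ll1/N$. Consequently,
$$\hat h/h_0-1\ll1,\qquad|\hat\lambda|=O(N^{-1/2}),\qquad|\hat\theta|\ll1.\tag{S7}$$
This proves the first claim of part (i).

**Step 2: the self-weight.** Evaluate $T$ and $\Gamma$ at $(\hat h,\hat\lambda)$, and let $\theta_l^\circ=(T_l)_+/(2\Gamma)$. We have $T_l\prec\sqrt D$ and $|T|^2-p\sigma_T^2\prec D\sqrt p$, uniformly in $(h,\lambda)$. Hence $(\hat h,\hat\lambda,\theta^\circ)\in\mathcal H$ and $|\theta^\circ|^2\le C\bar p/D$.

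For $|\theta|\ll1$, the right side of (S5) equals
$$\Gamma|\theta-T/(2\Gamma)|^2-|T|^2/(4\Gamma)+O(D\vartheta^2/\log^8n).$$
The vector $\theta^\circ$ is the projection of $T/(2\Gamma)$ on the nonnegative orthant. Optimality of $\hat\theta$ therefore gives
$$|\hat\theta-\theta^\circ|^2\le C\big(|\hat\theta-\theta^\circ|^2+\bar p/D\big)/\log^8n.$$
By Cauchy–Schwarz,
$$\sum_l|\hat\theta_l-\theta_l^\circ|\le\frac{C\bar p}{\sqrt D\log^4n}.\tag{S8}$$

We next use the normal approximation for locally dependent sums (Ross, 2011, Section 3.2). Let $\xi_I$ be centered variables with a dependency graph of bounded degree, and let their sum have variance $\sigma^2$. The Wasserstein distance between the standardized sum and $N(0,1)$ is then at most
$$C\sigma^{-3}\sum_I\mathbb E|\xi_I|^3+C\sigma^{-2}\Big(\sum_I\mathbb E\xi_I^4\Big)^{1/2}.$$
Fix $(h,\lambda)$ as in (S7), and condition on $(V_j,\varepsilon_j)_{j\le n}$. The cube sums of $T_l$ have moments $\prec1$, and $\sigma_T^2\asymp D$. The distance is thus $\prec D^{-1/2}$. By (S6),
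$$\frac{\mathbb E(T_l)_+}{2\Gamma}=\frac{\sigma_T[1+o_*(1)]}{2\Gamma\sqrt{2\pi}}=\frac{1+o_*(1)}{\sqrt{\pi\nu(h_0)}}.$$
By independence over $l$, the sum $\sum_l\sqrt{c_l-1}\,(T_l)_+/(2\Gamma)$ is within $\prec\sqrt{p/D}\ll1$ of its conditional mean. This is uniform in $(h,\lambda)$, so it applies at $(\hat h,\hat\lambda)$. Combining it with (S7) and (S8),
$$\sum_l\log(1+\sqrt{c_l-1}\,\hat\theta_l)=\tau_n[1+O(\log^{-4}n)]+o_P(1).$$
Put $\alpha=a(H_{\rm CV})$. We conclude that
$$\alpha/a_n\to1\quad\text{along sequences with }\tau_n\le\log^2n.\tag{S9}$$
Along sequences with $\tau_n>\log^2n$, both $\alpha$ and $a_n$ exceed every power of $n$.

**Step 3: the error at the design points.** Let $|\lambda|,a\le c_0$, and now take $A_{ij}=P_{ij}y_j$. For $i\notin\mathcal E$, the error (S2) is $\arg(1+z_i)$, where $z=S-1+b+ay/f$. For every $z\in\mathbb C$,
$$1-\cos\arg(1+z)=\tfrac12(\operatorname{Im}z)^2+O(|z|^2\wedge|z|^3).$$
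Lemmas A.1(a) and A.2 therefore give $\operatorname{CASE}(H)=\frac12\|\operatorname{Im}z\|^2+\operatorname{rem}(\eta+a)$.

Up to $\operatorname{rem}(\eta+a)$, the squared norms of $\operatorname{Im}S$, $\operatorname{Im}b$ and $a\operatorname{Im}y/f$ are
$$\mathbb EB_H^2+2\varsigma\nu(h)/n,\qquad2\varsigma(\Lambda-1)\nu(h)/n,\qquad2\varsigma F_2a^2.$$
The cross terms involving $b$ are $\ll1/N$ by Lemma A.2(b), after absorbing the other factor into the rows of $A$. The remaining cross term is covered by (S4). Hence
$$\operatorname{CASE}(H)=R(H)+\varsigma F_2a^2+\operatorname{rem}(\eta+a).\tag{S10}$$

At the minimizer of $R$, we have $a=O(1/N)$. By Lemma A.3, any bandwidths with vanishing CASE have $\lambda\to0$ and $a\to0$. Thus (S10) gives $\inf_{\mathcal H}\operatorname{CASE}/R_n\to1$.

For part (ii), pass to a subsequence along which $a_n$ converges in $[0,\infty]$. If the limit is zero, use (S9) and (S10). Otherwise use Step 2 and Lemma A.3, noting that $\mathbb E(1-\cos\Delta)=G(a)$ at $\lambda=0$.

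Part (iii) follows from the third limit in Lemma A.3, because the average cosine loss of the sample mean direction tends to $1-|\mathbb Ee^{\mathrm i\Theta}|>0$.

**Step 4: the error at a new point.** The estimation error at $(V_0,Z_0)$ is $\arg(S_0+b_0)$, where
$$S_0=\sum_jP_{0j}y_j,\qquad b_0=\sum_jP_{0j}y_j(L_{0j}-1).$$
The proof of Lemma A.1(a),(b) applies with integration over $V_0$ in place of averaging over $V_i$. At $H_{\rm CV}$, it gives $|S_0-1|\ll1$ uniformly and $\mathbb E_0(1-\cos\arg S_0)/R_n\to1$. Since $|\arg(1+b_0/S_0)|\le C|b_0|$, it remains to show that $\mathbb E_0|b_0|^2\ll1/N$.

Let $\tilde\theta_l=\hat\theta_l^2/\sqrt{c_l-1}$. Averaging over $Z_0$, one factor at a time, gives
$$\mathbb E_0|b_0|^2=\sum_{i,j}\mathbb E_0(P_{0i}\overline{P_{0j}})\,y_i\bar y_j\,[L_{ij}(\tilde\theta)-1].$$
Here $0\le L_{ij}(\tilde\theta)\le L_{ii}(\tilde\theta)=\Lambda(\hat\theta)=1+o_*(1)$. The diagonal therefore contributes $\ll1/N$. Off the diagonal, $n\mathbb E_0(P_{0i}\overline{P_{0j}})y_i\bar y_j$ is a local array. The rows outside $\mathcal E(\tilde\theta)$ contribute $\ll1/N$ by Lemma A.2(b). The other rows contribute $\prec|\mathcal E(\tilde\theta)|/n\ll1/N$. ∎

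### A.5 The bootstrap criterion

In this section, $g=\hat h$ and $\alpha$ is the self-weight of the pilot. We set $\alpha=0$ for the leave-one-out pilot.

**Proposition A.4.** *Suppose that $\alpha\ll1$. In either range, $\operatorname{Boot}(H)=\mathbb E(1-\cos\Delta)+o_P(1)$ uniformly on $\mathcal H$. Moreover, uniformly for $|\lambda|,a\le c_0$,*
$$\operatorname{Boot}(H)=C_n+R(H)+\frac{\varsigma\tilde\nu(h,g)}n+\varsigma(F_2a^2-2\hat F\alpha^2a)+\operatorname{rem}(\eta+a),\tag{S11}$$
*where $C_n$ and $\hat F$ do not depend on $H$, and $\hat F\to F_3$.*

*Proof.* Whenever a concentration bound is used, we treat $(g,\hat\lambda,\alpha)$ as additional deterministic parameters. Uniformity then lets us substitute their random values.

**The pilot.** Put
$$x_i=\tilde m_i-m_i\in(-\pi,\pi],\qquad d_i=\arg(1+\alpha y_i/f_i),\qquad\omega=B_{H_{\rm CV}}+\zeta^g.$$
Then $\omega_i\prec N^{-1/2}$. Let $S$ and $b$ be as in Step 3 above, evaluated at $H_{\rm CV}$. Outside $\mathcal E(\hat\theta)$, (S2) gives
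$$|x_i-d_i-\operatorname{Im}S_i|\le C(|b_i|+\alpha|S_i-1|+|S_i-1|^2).$$
By (S7) and Lemmas A.1 and A.2,
$$\|x-d-\omega\|\ll N^{-1/2}.\tag{S12}$$

In particular, $\|x\|\ll1$. The residuals are $\varepsilon_i-x_i$, and after centering $\hat\ell=\mathbb E^*e^{\mathrm i\varepsilon^*}$ is real and equals $\ell+o_*(1)$. The variables $y_i^*=e^{\mathrm i\varepsilon_i^*}/\hat\ell$ thus satisfy
$$\mathbb E^*y_i^*=1,\qquad\mathbb E^*(\operatorname{Im}y_i^*)^2=2\varsigma+o_*(1).$$

Now let $H$ be a candidate, and let $\mathcal E=\mathcal E(\theta)$. For $i\notin\mathcal E$, the sum $\sum_jP_{ij}L_{ij}e^{\mathrm ix_j}y_j^*$ has bootstrap variance $\prec1/N$. Its bootstrap mean is $\mu_\lambda(V_i)+o_P(1)$ in norm, by (S3) and Lemmas A.1(a) and A.2(c). The law of $y_i^*$ converges weakly to that of $y$. The proof of Lemma A.3 now gives the first claim.

**Recentering.** With asymmetric errors, $d_i$ need not be centered. Define $\chi(v)=\mathbb E(e^{\mathrm id_i}\mid V_i=v)$. This is a smooth function of $\alpha/f(v)$ whose derivative at zero vanishes. Hence $\chi-1=O(\alpha^2)$ in $C^4$. Put
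$$w_i=e^{\mathrm ix_i}/\chi_i,\qquad w_i^\circ=e^{\mathrm id_i}/\chi_i,\qquad P'_{ij}=P_{ij}\chi_j/\chi_i,$$
$$x'_i=\arg w_i,\qquad\psi_i=|\chi_i|\operatorname{Im}w_i^\circ.$$
Then $\mathbb E(w_i^\circ\mid V_i)=1$, $\mathbb E(\psi_i\mid V_i)=0$, and $w_i^\circ=1+\mathrm i\alpha\operatorname{Im}y_i/f_i+O(\alpha^2)$. By (S12),
$$\|w-w^\circ-\mathrm i\omega\|+\|\sin x'-\psi-\omega\|\ll N^{-1/2}.\tag{S13}$$

The bootstrap loss at observation $i$ is $1-\cos[x_i'-\arg(1+z_i)]$, where
$$z_i=\bar z_i+\xi_i+aw_iy_i^*/f_i,\qquad\bar z_i=\sum_jP'_{ij}L_{ij}w_j-1,\qquad\xi_i=\sum_jP'_{ij}L_{ij}w_j(y_j^*-1).$$
In the rest of the proof, sums involving these three vectors run over $i\notin\mathcal E$ and are still divided by $n$. This changes the criterion by $o_*(1/N)$. On these rows, $(P'_{ij}L_{ij})$ is local.

**The conditional mean.** Write $\bar z=z^{(1)}+z^{(2)}+z^{(3)}$, where
$$z^{(1)}=P'w^\circ-1,\qquad z_i^{(2)}=\sum_jP'_{ij}w_j^\circ Y_{ij},\qquad z_i^{(3)}=\sum_jP'_{ij}L_{ij}(w_j-w_j^\circ).$$
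By (S1), $\operatorname{Im}(P'_{ij}w_j^\circ)\prec(h+|\lambda|+\alpha)/N$. The proof of Lemma A.1(a), with $f\chi e^{\mathrm im}$ in place of $fe^{\mathrm im}$, gives
$$(|z_i^{(1)}|-C\eta)_+\prec N^{-1/2},\qquad\operatorname{Im}z_i^{(1)}=B_H(V_i)+O(\eta^2)+o_*(\eta).$$
Lemma A.2(c) gives $\|\operatorname{Im}z^{(2)}\|\ll\eta$.

For $z^{(3)}$, first replace $w-w^\circ$ by $\mathrm i\omega$, using (S3) and (S13). Then apply Lemma A.2(c) to the array $\sqrt N P'_{ij}\omega_j$. This yields
$$\|z^{(3)}-\mathrm iP'\omega\|\ll N^{-1/2}.$$
By (S1) and Lemma A.1(b), $P'\omega=B_{H_{\rm CV}}+\zeta^{\bar h}+o_*(\eta)$. Therefore $\operatorname{Im}\bar z-\omega$ equals $B_H+\zeta^{\bar h}-\zeta^g$, up to a vector of norm $O(\eta^2)+o_*(\eta)$. Lemma A.1(b) now gives
$$\|\operatorname{Im}\bar z-\omega\|^2=\mathbb EB_H^2+2\varsigma\tilde\nu(h,g)/n+\operatorname{rem}(\eta).\tag{S14}$$

**Expansion of the loss.** For every $z\in\mathbb C$,
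$$\cos x'-\cos[x'-\arg(1+z)]=\tfrac12(\operatorname{Im}z)^2-\sin x'\operatorname{Im}z+O(|x'||z|^2+|z|^3).$$
Outside $\mathcal E$, the vectors $z^{(2)}$ and $z^{(3)}-\mathrm iP'\omega$ have entries $\prec1$. Their average absolute cubes are $\ll1/N$, by Lemma A.2(c) and the norm bound above, respectively. Also, $(P'\omega)_i\prec N^{-1/2}$ and $\mathbb E^*|\xi_i|^3\prec N^{-3/2}$. Hence
$$\mathbb E^*\langle|z|^3\rangle=\operatorname{rem}(\eta+a),\qquad\mathbb E^*\|z\|^2\prec(\eta+a)^2.$$
By (S12), $|x_i'|\le o_*(1)+r_i$ for a bounded nonnegative vector $r$ with $\|r\|\ll N^{-1/2}$. Since $r|z|^2\le r^3+|z|^3$, we obtain
$$\operatorname{Boot}(H)=\langle1-\cos x'\rangle+\tfrac12\mathbb E^*\|\operatorname{Im}z\|^2-\langle\sin x'\,\mathbb E^*\operatorname{Im}z\rangle+\operatorname{rem}(\eta+a).\tag{S15}$$

**The quadratic term.** Under resampling, $\xi_i$ and $y_i^*$ are independent. Replacing $P'_{ij}w_j$ by $W_{ij}$ changes $\mathbb E^*\|\operatorname{Im}\xi\|^2$ by
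$$\prec(h+|\lambda|+\alpha+\|w-1\|)/N\ll\eta^2.$$
We also have $\|a\operatorname{Im}w/f\|\ll a$. By Lemma A.2(d),
$$\mathbb E^*\|\operatorname{Im}z\|^2=\|\operatorname{Im}\bar z\|^2+2\varsigma\Lambda\nu(h)/n+2\varsigma F_2a^2+\operatorname{rem}(\eta+a).\tag{S16}$$

**The cross term.** Since $\sin x'=|\chi|\operatorname{Im}w$, (S13) gives
$$\langle\sin x'\,\mathbb E^*\operatorname{Im}z\rangle=\langle\omega\operatorname{Im}\bar z\rangle+\langle\psi\operatorname{Im}\bar z\rangle+a\big\langle|\chi|(\operatorname{Im}w^\circ)^2/f\big\rangle+\operatorname{rem}(\eta+a).\tag{S17}$$
The coefficient of $a$ is $2\varsigma\hat F\alpha^2$ with $\hat F\to F_3$, by the expansion of $w^\circ$.

We show that $\langle\psi\operatorname{Im}\bar z\rangle\ll\eta^2$. For $z^{(1)}$, split $w^\circ=1+(w^\circ-1)$ and use (T1) as in (S4). For $z^{(2)}$, use Lemma A.2(b). For $z^{(3)}$, interchange the sums:
$$\langle\psi z^{(3)}\rangle=\langle(w-w^\circ)\tilde\psi\rangle,\qquad\tilde\psi_j=\sum_{i\notin\mathcal E}\psi_iP'_{ij}L_{ij},$$
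where the average on the right runs over all $j$. If $j\in\mathcal E$, then $\tilde\psi_j\prec\alpha$. If $j\notin\mathcal E$, then
$$\tilde\psi_j=\sum_i\psi_iP'_{ij}+\sum_i\psi_iP'_{ij}Y_{ij}-\sum_{i\in\mathcal E}\psi_iP'_{ij}L_{ij}.$$
These three vectors have norm $\prec\alpha N^{-1/2}$, by (T1), Lemma A.2(c) and (S3), respectively. Thus $\|\tilde\psi\|\prec\alpha N^{-1/2}$. Since $\|w-w^\circ\|\prec N^{-1/2}$, we get $\langle\psi z^{(3)}\rangle\prec\alpha/N\ll\eta^2$.

Substitute (S16) and (S17) into (S15), complete the square, and use (S14). This gives (S11) with $C_n=\langle1-\cos x'\rangle-\|\omega\|^2/2$. ∎

### A.6 Proof of Theorem 3.2

(i) By (S9), $\alpha/a_n\to1$ and $\alpha\ll1$. By Lemma A.3 and the first claim of Proposition A.4, $\lambda\to0$ and $a\to0$ at $H_{\rm boot}$.

Put $\beta=\hat F\alpha^2/F_2$ and
$$\Psi(H)=R(H)+\varsigma\tilde\nu(h,g)/n+\varsigma F_2(a-\beta)^2.$$
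All three terms are nonnegative, and $(\eta+a)^2\le C(\Psi+\beta^2)$. Whenever $\lambda,a\to0$, (S11) therefore reads
$$\operatorname{Boot}(H)=C_n'+\Psi(H)+o_P(\Psi(H)+\beta^2).$$

Since $g/h_0\to1$ and $\mathcal Bh_0^4/2=(k/4)\varsigma\nu(h_0)/n$, we have, uniformly in $H$,
$$R(H)+\frac{\varsigma\tilde\nu(h,g)}n\ge\frac{\varsigma\nu(h_0)}n\,[\Phi_k(h/h_0)+o_P(1)].\tag{S18}$$

To construct a comparison point, take $h=t_kh_0$, choose $\lambda$ to minimize $\mathbb EB_H^2$, and set $\theta=s\hat\theta$ with $s\in[0,1]$. By (S7), these bandwidths lie in $\mathcal H$ and attain (S18) asymptotically. As $s$ runs from $0$ to $1$, the self-weight moves continuously from order $1/N$ to order $\alpha$. Since $\beta=o_P(\alpha)$, some $s$ gives $a=\beta+O(1/N)$. Comparison with this point yields
$$\Psi(H_{\rm boot})\le\varsigma\nu(h_0)\Phi_k(t_k)/n+o_P(1/N+\beta^2).$$
Together with (S18), this implies
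$$a(H_{\rm boot})=\beta+o_P(\beta+N^{-1/2}).$$

Along subsequences where $Na_n^4$ is bounded, the same two bounds give $h_{\rm boot}/h_0\to t_k$ and $R(H_{\rm boot})/R_n\to\rho_k$. This covers the case $\limsup\gamma_n<3/4$. Along subsequences where $Na_n^4\to\infty$, they give $R(H_{\rm boot})=o_P(\beta^2)$. In both cases, the formula follows from (S10) and $\beta/a_n^2\to F_3/F_2$.

(ii) Now $1/\alpha\ll1$, by Step 2 of Section A.4. By (S2), the pilot residuals are $\prec1/\alpha$ outside $\mathcal E(\hat\theta)$. Their norm is therefore $\ll1$, before and after centering. It follows that
$$\mathbb E^*\|e^{\mathrm i\Theta^*}-e^{\mathrm i\Theta}\|^2\ll1.$$
For any candidate $H$, (S3) shows that replacing $\Theta$ by $\Theta^*$ changes the sum over $j\ne i$ in (S2) by $o_*(1)$ in bootstrap mean square, on the rows outside $\mathcal E(\theta)$. The proof of Lemma A.3 then gives, uniformly on $\mathcal H$,
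$$\operatorname{Boot}(H)=\mathbb E[1-\cos(\varepsilon-\Delta)]+o_P(1).$$
This tends to zero at $H_{\rm CV}$, and hence at $H_{\rm boot}$. By Lemma A.3, $a(H_{\rm boot})\to\infty$, and so $\operatorname{CASE}(H_{\rm boot})\to1-\ell$. ∎

### A.7 Proof of Theorem 3.3

(i) The bounds (S7) hold for every $p$ allowed by (A3), and the leave-one-out pilot has $\alpha=0$. Proposition A.4 therefore applies. The proof of Theorem 3.2(i), with $\beta=0$ and comparison point $\theta=0$, gives the result.

(ii) In the extended range, Step 2 of Section A.4 gives (S8) with $\theta^\circ=T/(2\Gamma)$. The $T_l$ are conditionally independent and centered, so
$$\sum_l\sqrt{c_l-1}\,\theta_l^\circ\prec\sqrt{p/D}\ll1.$$
The right side of (S8) is bounded under the stated condition on $p$. Hence $\alpha=O_P(1/N)$. Equation (S10) gives $\operatorname{CASE}(H_{\rm CV})/R_n\to1$. The proof of Theorem 3.2(i), with $\beta=O_P(N^{-2})$ and comparison point $\theta=0$, gives $\operatorname{CASE}(H_{\rm boot})/R_n\to\rho_k$. ∎
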